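# The range of the detectability limit among equivalent equal-degree block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young, Desrosiers, Hébert-Dufresne, Laurence and Dubé measure the difficulty of a stochastic block model (SBM) by an average log-likelihood ratio $\langle\mathcal L\rangle$, and they group models of equal difficulty into equivalence classes. We determine how precisely this measure can locate the detectability limit. We treat models with a fixed number $q$ of blocks of equal expected degree, on $n\to\infty$ nodes. Our main result is a lower bound for arbitrary patterns of blocks. A model with bounded contrast and large stable rank $\nu$ is undetectable if its log-likelihood ratio per node is below $\log\nu-O(\log\log\nu)$ in every block. This matches the entropy upper bound to leading order when $\nu$ is proportional to $q$. For regular general modular graphs of large degree, the limit always lies between $n\langle\mathcal L\rangle=1/2$ and $2\log q$. We construct an equivalence class that contains both a model at the lower end and a model within $O(\log\log q)$ of the upper end. When half of the pairs are of the inner type, we also show that the two-block model has the largest $\chi^2$ divergence in its class, at every finite size.

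## I. Introduction

A network may be generated from a partition of its nodes and still carry no usable trace of that partition. The boundary of this phenomenon in the SBM is the detectability limit [2]. For two symmetric blocks it coincides with the Kesten–Stigum (KS) bound [3–5], and the same is true of three or four symmetric blocks at large degree [6]. With more blocks, exhaustive search can succeed below the KS bound [7,8], and the limit is harder to describe.

Young *et al.* [1] proposed to describe it with one number: the average $\langle\mathcal L\rangle$, per pair of nodes, of the log-likelihood ratio between the SBM and a uniform random graph. This number is unchanged by any permutation of the pairs of blocks, so its level sets contain very different networks. They observed that $\langle\mathcal L\rangle=1/2n$ marks the transition of the two-block model, and asked whether their framework can determine the threshold of a general SBM. An answer requires lower bounds that hold for every pattern of blocks.

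Several lower bounds are known. Banks, Moore, Neeman and Netrapalli [7] give a second moment criterion for sparse equal-degree models, in the form of an optimization over couplings. For the symmetric SBM with many blocks and weak contrast, it misses their upper bound by a factor of 2. Banks, Moore, Vershynin, Verzelen and Xu [9] remove this factor in the Gaussian analog of the symmetric SBM. In the units used below, their lower bound is $\log q-O(\log^{3/4}q)$. Variational formulas are available for the disassortative symmetric SBM [10] and for Gaussian low-rank models [11]. The symmetric SBM with growing $q$ is treated up to constants in Ref. [12]. For general modular graphs, Kawamoto and Kabashima [13] compute the threshold of belief propagation and leave the information-theoretic limit open.

In this paper we prove an explicit lower bound for arbitrary equal-degree patterns, with the best possible leading constant when the contrast is bounded. It requires no symmetry and no sign condition on the eigenvalues, and it covers sparse and dense networks alike. We use it to find how much the limit can vary inside one equivalence class.

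Section II defines the model. Section III states the general bounds. Section IV applies them to general modular graphs and constructs the extreme examples. Open problems are collected in Sec. V. Appendix A reduces undetectability to a moment estimate, and Appendix B proves the general bounds.

## II. Stochastic block model

### A. Definition of the model

Fix $q$ and a probability vector $\pi$ with positive entries. Draw labels $x_1,\dots,x_n$ independently from $\pi$. Then join each pair $i<j$ independently with probability $p_{x_ix_j}$, where the symmetric matrix $(p_{rs})$ may depend on $n$. We assume throughout that the blocks have *equal degrees*:

$$\sum_s\pi_sp_{rs}=\rho\in(0,1)\qquad\text{for every }r .$$

Let $\mathbb P$ be the resulting law, and let $\mathbb Q$ be the Erdős–Rényi law of density $\rho$. Put $L_x(G)=\mathbb P(G|x)/\mathbb Q(G)$. The quantity studied in Ref. [1] is $\mathcal L=\binom n2^{-1}\log L_x(G)$, whose average is

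$$\langle\mathcal L\rangle=\sum_{r,s}\pi_r\pi_s\,d(p_{rs}\|\rho).$$

Here $d$ is the binary Kullback–Leibler divergence. We write $h$ for the binary entropy and $H(\pi)$ for the entropy of $\pi$. Logarithms are natural.

### B. Measures of the signal

Define

$$\kappa_r=\frac n2\sum_s\pi_s\,d(p_{rs}\|\rho),\qquad k_{rs}=\frac{\sqrt n\,(p_{rs}-\rho)}{\sqrt{\rho(1-\rho)}},\qquad \sigma_r=\sum_s\pi_sk_{rs}^2 .$$

We write $\kappa,\sigma$ for the maxima over $r$, and $\bar\kappa,\bar\sigma$ for the averages under $\pi$. Thus $\bar\kappa=n\langle\mathcal L\rangle/2$ is the log-likelihood ratio per node, and the threshold of Ref. [1] reads $\bar\kappa=1/4$. We only consider sequences along which $\sigma$ is bounded.

The matrix $k$ acts on $L^2(\pi)$ by $(kv)_r=\sum_s\pi_sk_{rs}v_s$, and $k\mathbf 1=0$. Its squared operator norm $\tau$ is the *KS ratio*, and the KS bound is $\tau=1$. Its *stable rank* is

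$$\nu=\bar\sigma/\tau\in[1,q-1].$$

We say that the *contrast is at most $B$* if $p_{rs}\le B\rho$ and $1-p_{rs}\le B(1-\rho)$ for all $r,s$.

Let $\ell_{rs}$ be the likelihood ratio of a single pair, and let $\varphi(t)=t\log t-t+1$. Then

$$d(p_{rs}\|\rho)=\mathbb E_{\mathbb Q}\,\varphi(\ell_{rs}),\qquad k_{rs}^2/n=\mathbb E_{\mathbb Q}(\ell_{rs}-1)^2 .$$

Since $\varphi''(t)=1/t$, we have

$$(t-1)^2\le 2M\varphi(t)\qquad(0\le t\le M,\ M\ge1). \tag{1}$$

In particular, $\sigma_r\le4B\kappa_r$.

By *large degree* we mean $n\rho(1-\rho)\to\infty$. In that case $\ell_{rs}\to1$ uniformly. The contrast then tends to 1, and $\sigma_r=4\kappa_r+o(1)$.

### C. Detectability

For two labelings, let $N_{rs}$ count the nodes with $x_i=r$ and $y_i=s$, and let $N_{\cdot s}=\sum_rN_{rs}$. Their overlap is defined by

$$\mathrm{ov}(x,y)^2=\sum_{r,s}\frac{(N_{rs}-\pi_rN_{\cdot s})^2}{n^2\pi_r\pi_s}.$$

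The model is *detectable* if some estimator $\hat x(G)$ has $\liminf\mathbb E\,\mathrm{ov}(x,\hat x)>0$. It is *undetectable* if both of the following hold:

- Every estimator has $\mathrm{ov}(x,\hat x)\to0$ in probability.
- $\mathbb P$ is contiguous to $\mathbb Q$, that is, $\mathbb Q(E_n)\to0$ implies $\mathbb P(E_n)\to0$.

Reference [1] fixes the block sizes instead of drawing the labels independently. The conclusions about overlaps in Theorems 1 and 2, Corollary 3 and Proposition 4 also hold with fixed sizes $n\pi_r$ (see the appendices).

## III. Bounds on the detectability limit

### A. A bound valid for every pattern

Reference [1] approximates the surface $\langle\mathcal L\rangle=1/2n$ by an ellipsoid, which in our notation is $\bar\sigma=1$. Imposed block by block, this ellipsoid gives a rigorous criterion.

**Theorem 1.** *An equal-degree SBM with $\limsup\sigma<1$ is undetectable.*

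The constant cannot be raised. The symmetric two-block model has $\sigma=\tau$, and it is detectable when $\sigma$ converges to a limit greater than 1. This is proved in Ref. [4] for constant degree and in Ref. [5] for large degree.

### B. The logarithmic bound

When the signal is spread over many eigenvectors, a much larger likelihood ratio is needed. This is our main result.

**Theorem 2.** *Let $T\ge2$ be a constant. An equal-degree SBM is undetectable if, for all large $n$,*

$$\tau\le e^{-T}\qquad\text{and}\qquad \kappa+36\Big(1+\frac\sigma T\Big)\log T\le T. \tag{2}$$

The condition does not involve the number of blocks, their sizes, or the density. We have not optimized the constant 36. It forces $T>180$, so the theorem is informative only for very small KS ratios.

**Corollary 3.** *For every $B\ge1$ there is a $\nu_0$ with the following property. Suppose that, for all large $n$, an equal-degree SBM has contrast at most $B$, has stable rank at least a constant $\nu\ge\nu_0$, and satisfies*

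$$\kappa\le\log\nu-330\,B\log\log\nu .$$

*Then it is undetectable.*

*Proof.* Put $t=\log\nu$ and $T=t-\log(4Bt)$. Then $\sigma\le4Bt$ and $\tau\le\sigma/\nu\le e^{-T}$. If $\nu_0$ is large, then $T\ge\max(2,\ t/2,\ t-2\log t)$. The left side of the second inequality in (2) is therefore at most

$$\kappa+36(1+8B)\log t\le t-6\log t\le T.\qquad\square$$

The ordinary second moment cannot give this result. With $q$ equal blocks, pairs of identical labelings alone make it diverge once $\bar\sigma>2\log q$. At large degree this means $\bar\kappa>\frac12\log q$.

We therefore truncate the likelihood on the set where two labelings are strongly aligned, an idea taken from Refs. [9,14]. What is new is the treatment of all other nodes. Their interactions, with each other and with the aligned set, are controlled by $\tau$ and $\sigma$ alone. As a result, no optimization over couplings has to be solved.

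### C. Sharpness

The matching upper bound is the first moment argument of Refs. [7,8]. Appendix B proves it in our setting.

**Proposition 4.** *An equal-degree SBM with $\liminf\bar\kappa>H(\pi)$ is detectable.*

Consider the symmetric SBM at large degree, with $\kappa$ slightly above $\log q$. It is detectable, and $\tau=4\kappa/(q-1)+o(1)$. With $T=\log(1/\tau)$, this means $\kappa=T+\log T+O(1)$. On the other hand, Theorem 2 makes every equal-degree model of large degree undetectable for $\kappa\le T-180\log T$. The trade-off between $\kappa$ and $\tau$ is thus optimal up to the coefficient of $\log T$.

For the symmetric SBM with bounded contrast, Corollary 3 also removes the constant factor between the two bounds of Ref. [7] as $q\to\infty$.

Two of our restrictions are necessary.

- *The maximum over blocks cannot be replaced by the average.* Take two blocks with $\pi=(\epsilon,1-\epsilon)$ at large degree. They are detectable for $\bar\kappa$ just above $h(\epsilon)$. At that point $\bar\kappa$, $\bar\sigma$ and $\tau$ all vanish as $\epsilon\to0$.
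- *Corollary 3 needs a bound on the contrast.* Take the symmetric SBM with no edges between blocks and mean degree $c>1$. Its giant components reveal the blocks, although $\nu=q-1$ and $\kappa\to\frac c2\log q$.

## IV. Case study: general modular graphs

### A. Parametrization

A general modular graph model (GMGM) [1,13] is specified by a symmetric $0/1$ matrix $W$, its *pattern*. Pairs of blocks with $w_{rs}=1$ are called inner pairs. We consider *regular* patterns, for which $\sum_s\pi_sw_{rs}=\beta$ for every $r$, and we write

$$p_{rs}=\rho+\Delta(w_{rs}-\beta).$$

By exchanging inner and outer pairs we may assume $\beta\le1/2$. The value of $\langle\mathcal L\rangle$ depends only on $(\rho,\Delta,\beta)$. Moreover,

$$\kappa=\bar\kappa,\qquad\sigma=\bar\sigma=\frac{n\Delta^2\beta(1-\beta)}{\rho(1-\rho)},\qquad \nu=\frac{\beta(1-\beta)}{\|W-\beta\|_{\rm op}^2}. \tag{3}$$

Here $W-\beta$ is the kernel with entries $w_{rs}-\beta$, acting on $L^2(\pi)$. By Theorem 1, the curve $\Delta^*(\rho;1/2n,\beta)$ of Ref. [1] is a lower bound on the limit for every regular pattern.

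### B. Equivalent models with different limits

We say that the limit of a pattern is *at least $a$* if the model is undetectable whenever $\limsup\bar\kappa<a$. It is *at most $a$* if the model is detectable whenever $\liminf\bar\kappa>a$. The implied constants below are absolute.

**Theorem 5.** *Consider regular GMGMs with $q$ equal blocks, $\beta\le1/2$, and contrast at most $B$.*

*(i) Every pattern has limit at most $\log q$. At large degree, its limit is at least $1/4$. If $\beta$ is small enough in terms of $B$, then at any density its limit is at least*

$$\log(1/\beta)-O\big(B\log\log(1/\beta)\big).$$

*(ii) Let $b$ be prime, $\beta=1/b$ and $q=b^{2m+1}$. There are regular patterns $W_0,\dots,W_m$ that differ only by permutations of the off-diagonal pairs of blocks and have the following limits. With $q_j=b^{2j+1}$, the limit of $W_j$ is at most $\log q_j$. If $q_j$ is large enough in terms of $B$, it is at least*

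$$\log q_j-O(B\log\log q_j).$$

*For $b=2$ at large degree, the limit of $W_0$ is exactly $1/4$.*

*Proof.* (i) The first claim is Proposition 4. The second is Theorem 1, since $\sigma=4\bar\kappa+o(1)$. For the third, note that $W/\beta$ is a symmetric Markov kernel, so $\|W-\beta\|_{\rm op}\le\beta$. Equation (3) gives $\nu\ge1/(2\beta)$, and Corollary 3 applies.

(ii) We use the Thas–Somma graphs [15], with loops added. Let $\omega$ be a nondegenerate alternating form on $\mathbb F_b^{2j}$. Index $q_j$ blocks by $(v,s)\in\mathbb F_b^{2j}\times\mathbb F_b$, and set

$$w_{(v,s),(v',s')}=1\iff s-s'=\omega(v,v').$$

This pattern is symmetric, has unit diagonal, and is regular with $\beta=1/b$. With $\zeta=e^{2\pi i/b}$,

$$w_{(v,s),(v',s')}-\beta=\frac1b\sum_{\xi\in\mathbb F_b\setminus\{0\}}\zeta^{\xi(s-s')}\,\zeta^{-\xi\omega(v,v')} .$$

Under the uniform measure, the kernels $\zeta^{\xi(s-s')}$ are mutually orthogonal projections. Each kernel $\zeta^{-\xi\omega(v,v')}$ is $b^{-j}$ times a unitary operator, by orthogonality of characters. Hence $\|W-\beta\|_{\rm op}=b^{-j-1}$, and

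$$\nu=(b-1)b^{2j}\ge q_j/2 .$$

Corollary 3 and Proposition 4 give the two bounds. For $b=2$ and $j=0$ the pattern is the symmetric two-block model, whose limit was recalled after Theorem 1.

To obtain $W_j$, split every block into $q/q_j$ equal parts. This leaves $\kappa$, $\sigma$ and $\tau$ unchanged, so the lower bounds persist. An estimator correlated with the coarse labels is also correlated with the fine labels, so the upper bounds persist. Finally, all the $W_j$ have unit diagonal and the same number of ones. They therefore differ by permutations of the off-diagonal pairs. $\square$

These permutations belong to the symmetry group found in Ref. [1]. With fixed equal block sizes, the models $W_0,\dots,W_m$ have the same number of inner pairs of nodes. They then share the whole distribution of $\mathcal L$ at every size, and hence also the $\eta$-detectability of Ref. [1].

Take $b=2$ at large degree. Within one equivalence class, the limit runs from

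$$n\langle\mathcal L\rangle=\tfrac12\qquad\text{to}\qquad n\langle\mathcal L\rangle=2\log q-O(\log\log q).$$

The ratio is $(4-o(1))\log q$, and part (i) shows that no ratio above $4\log q$ is possible. For this class, no criterion that is constant on equivalence classes can improve the lower bound $1/2$. Nor can it improve the leading term of the upper bound $2\log q$.

For large $b$ and bounded contrast, $W_0$ is the symmetric SBM with $b$ blocks. To leading order, it has the lowest limit of all regular patterns with $\beta=1/b$.

### C. An exact comparison at finite size

For $\beta=1/2$, the two-block model is extremal before any limit is taken. Let $Z(G)=\mathbb P(G)/\mathbb Q(G)$, so that $\mathbb E_{\mathbb Q}Z^2=1+\chi^2(\mathbb P\|\mathbb Q)$.

**Theorem 6.** *Fix $n$, $\rho$ and $\Delta$. Among all regular GMGMs with $\beta=1/2$ and any $q$ and $\pi$, the symmetric two-block model maximizes $\mathbb E_{\mathbb Q}Z^2$. If $\langle\mathcal L\rangle<1/2n$, then every such model satisfies*

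$$\mathbb E_{\mathbb Q}Z^2\le\big(1-2n\langle\mathcal L\rangle\big)^{-1/2}.$$

*Proof.* Put $\theta=\sigma/n=\Delta^2/[4\rho(1-\rho)]\le1$. For independent labelings $x,x'$, let

$$U_{ij}=(2w_{x_ix_j}-1)(2w_{x'_ix'_j}-1)\in\{\pm1\}.$$

We write $1+\theta U=(1-\theta)+\theta(1+U)$, as in the random-cluster expansion [16]. This gives

$$\mathbb E_{\mathbb Q}Z^2=\mathbb E\prod_{i<j}(1+\theta U_{ij})=\mathbb E_A\,\mathbb E\prod_{ij\in A}(1+U_{ij}),$$

where $A$ is an Erdős–Rényi graph of density $\theta$.

Let $F$ be a maximal spanning forest of $A$. By regularity, removing one leaf at a time shows that $\mathbb E\prod_F(1+U_{ij})=1$. Each other factor lies in $[0,2]$, so the inner expectation is at most $2^{|A|-|F|}$.

For two blocks, $U_{ij}=s_is_j$ with independent uniform signs $s_i$. Whenever the factors on $F$ are nonzero, all the other factors equal 2. The bound is then an equality, which proves the first claim.

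With $g$ a standard normal variable and $\sigma<1$, the two-block value is at most

$$\mathbb E\,e^{\theta(\sum_is_i)^2/2}=\mathbb E\cosh^n(\sqrt\theta\,g)\le\mathbb E\,e^{\sigma g^2/2}=(1-\sigma)^{-1/2}.$$

Finally, $\varphi(1+t)+\varphi(1-t)\ge t^2$ gives $\sigma\le4\bar\kappa=2n\langle\mathcal L\rangle$. $\square$

## V. Conclusion

For regular general modular graphs of large degree, the average likelihood ratio locates the detectability limit within a factor of $4\log q$. This factor is asymptotically attained inside a single equivalence class.

The stable rank supplies information that the average lacks. Suppose that the contrast is bounded, that the blocks carry equal $\kappa_r$, and that $\nu$ is large. The limit then lies between $\log\nu-O(\log\log\nu)$ and $H(\pi)$. It is thus determined to leading order whenever $\log\nu\sim H(\pi)$.

Two questions remain open. First, can the term containing $\sigma$ be removed from Theorem 2? This would give a bound free of any assumption on the contrast. Second, for integer $1/\beta\ge3$, does the symmetric SBM have exactly the lowest limit among regular patterns? We have proved this only to leading order as $\beta\to0$, with bounded contrast.

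## Appendix A: A criterion for undetectability

Call a labeling *typical* if its block sizes satisfy $|n_r-n\pi_r|\le n^{2/3}$. For two labelings $x,x'$, define

$$f(r,r')=\frac{N_{rr'}}{n\pi_r\pi_{r'}},\qquad D=\sum_{r,r'}\pi_r\pi_{r'}\,\varphi\big(f(r,r')\big).$$

If both labelings are typical, every row and every column of $f$ has $\pi$-average $1+o(1)$, uniformly.

The number $D$ is the divergence of the empirical law of the pairs $(x_i,x_i')$ from $\pi\otimes\pi$. For independent labelings, Theorem I.3 of Agrawal [17] states that

$$\mathbb E\,e^{(1-c)nD}\le c^{-(q^2-1)}\qquad(0<c\le1). \tag{A1}$$

**Lemma 7.** *Suppose that each typical $x$ is assigned a set of graphs $\Omega_x$, with $\mathbb P(\Omega_x|x)\to1$ uniformly. Suppose also that, for constants $c\in(0,1)$ and $C$, all large $n$ and all typical $x,x'$,*

$$\mathbb E_{\mathbb Q}\big[L_xL_{x'}\mathbf 1_{\Omega_x}\big]\le Ce^{(1-c)nD}. \tag{A2}$$

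*Then the model is undetectable.*

*Proof.* Let $\tilde Z=\mathbb E_x[L_x\mathbf 1\{x\text{ typical},\,G\in\Omega_x\}]$. By (A1) and (A2), $\mathbb E_{\mathbb Q}\tilde Z^2=O(1)$. For any event $E$, the Cauchy–Schwarz inequality gives

$$\mathbb P(E)\le o(1)+\mathbb E_{\mathbb Q}[\tilde Z\mathbf 1_E]\le o(1)+O\big(\sqrt{\mathbb Q(E)}\big).$$

This is contiguity.

Now draw $(x,G)$ from the model, and draw $x'$ from the posterior given $G$. The triple has density $L_xL_{x'}/Z$ with respect to two independent labelings and an independent $G\sim\mathbb Q$. Both labelings are typical with high probability, and $\mathbb P(Z\le a)\le a$ for every $a>0$. So for $a,\delta>0$,

$$\Pr(D\ge\delta)\le a+o(1)+\frac Ca\,e^{-cn\delta/2}\,\mathbb E\,e^{(1-c/2)nD}, \tag{A3}$$

where the last expectation is over independent labelings. By (A1), the last term tends to 0. Hence $D\to0$, and so $f\to1$, in probability.

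Fix $r$. Put $z_i=\mathbf 1\{x_i=r\}-\pi_r$, and define $z'$ from $x'$ in the same way. Then $\mathbb E(z\cdot z')^2=o(n^2)$. Let $\Gamma=\mathbb E[zz^\top|G]$. For any vector $v(G)\in\{0,1\}^n$,

$$\mathbb E(v\cdot z)^2=\mathbb E\,v^\top\Gamma v\le n\big(\mathbb E\|\Gamma\|_{\rm HS}^2\big)^{1/2}=n\big(\mathbb E(z\cdot z')^2\big)^{1/2}=o(n^2).$$

Taking $v_i=\mathbf 1\{\hat x_i=s\}$ shows that every term of $\mathrm{ov}(x,\hat x)^2$ tends to 0 in probability. $\square$

Conditioning on block sizes $n\pi_r$ multiplies the probability of a labeling by at most $(n+1)^q$. The exponential factor in (A3) absorbs this, so the conclusion about overlaps also holds for fixed sizes.

To verify (A2), we use a symmetric bilinear form on functions of two labels:

$$\Phi(g,g')=\sum_{r,r',s,s'}\pi_r\pi_{r'}\pi_s\pi_{s'}\,g(r,r')\,g'(s,s')\,k_{rs}k_{r's'} .$$

Because $k\mathbf 1=0$, it vanishes if either argument depends on only one label. It also satisfies $|\Phi(g,g')|\le\tau\|g\|\|g'\|$, with norms in $L^2(\pi\otimes\pi)$.

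The *cell* $(r,r')$ is the set of nodes with $x_i=r$ and $x_i'=r'$. Let $S$ be a union of cells, and let $f_S$ be $f$ set to zero outside those cells. A single pair satisfies $\mathbb E_{\mathbb Q}[\ell_{rs}\ell_{r's'}]=1+k_{rs}k_{r's'}/n$. Using $1+t\le e^t$, we obtain

$$\prod_{\substack{i<j\\ \{i,j\}\not\subset S}}\mathbb E_{\mathbb Q}\big[\ell_{x_ix_j}\ell_{x'_ix'_j}\big]\le C_0\exp\Big\{\frac n2\big[\Phi(f,f)-\Phi(f_S,f_S)\big]\Big\}. \tag{A4}$$

The constant $C_0$ accounts for the terms with $i=j$. It is independent of $n$, because $k_{rs}^2\le\sigma/\min_r\pi_r$.

## Appendix B: Detailed proofs

### 1. Proof of Theorem 1

Let $x,x'$ be typical. Put $g=f-1$ and $a_r=\sum_{r'}\pi_{r'}|g(r,r')|$, and define $a'_{r'}$ in the same way for columns. Since $|k_{rs}k_{r's'}|\le(k_{rs}^2+k_{r's'}^2)/2$,

$$\Phi(f,f)=\Phi(g,g)\le\frac12\sum_{r,s}\pi_r\pi_s\,k_{rs}^2\,(a_ra_s+a'_ra'_s)\le\frac\sigma2\sum_r\pi_r\big(a_r^2+a_r'^2\big).$$

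We now use the pointwise form of Pinsker's inequality, $3(t-1)^2\le(2t+4)\varphi(t)$. Together with the Cauchy–Schwarz inequality, it gives

$$a_r^2\le(2+o(1))\sum_{r'}\pi_{r'}\,\varphi\big(f(r,r')\big),$$

and likewise for columns. Therefore $\frac12\Phi(f,f)\le(1+o(1))\,\sigma D$. Equation (A4) with $S=\emptyset$ gives (A2), with $\Omega_x$ the set of all graphs. $\square$

### 2. Proof of Theorem 2

Condition (2) gives $T\ge36\log T$. It follows that $T>180$ and $\log T>5$. It also gives $\sigma\le T^2$. Set

$$u=\frac{36\log T}{T}\le1,\qquad\epsilon=T^{-8},\qquad\Theta=T-7\log T,\qquad M=e^TT^{-6}.$$

**Step 1: the truncation.** Fix a typical $x$ with blocks $V_r$ of sizes $n_r$. Call a set of nodes $S$ *admissible* if each fraction $\mu_r=|S\cap V_r|/n_r$ is either 0 or at least $\epsilon$. Let $L_x^S$ be the product of the $\ell_{x_ix_j}$ over the pairs inside $S$. Define

$$\Omega_x=\big\{G:\ L_x^S\le e^{\Theta|S|}\text{ for every admissible }S\big\}.$$

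We show that $\mathbb P(\Omega_x|x)\to1$ uniformly.

For $t\ge0$,

$$t^{1+u}-1-(1+u)(t-1)\le u\varphi(t)+u^2(t-1)^2 .$$

Indeed, both sides and their first derivatives vanish at $t=1$. The second derivatives are ordered because $t^{u-1}\le(1-u)/t+u$. Consequently,

$$\mathbb E_{\mathbb Q}\,\ell_{rs}^{1+u}\le e^{u\,e_{rs}},\qquad e_{rs}:=d(p_{rs}\|\rho)+uk_{rs}^2/n .$$

Using $\mu_r\mu_s\le(\mu_r^2+\mu_s^2)/2$, we find

$$\frac1u\log\mathbb E_{\mathbb P}\big[(L_x^S)^u\,\big|\,x\big]\le\frac12\sum_{r,s}n_rn_s\mu_r\mu_se_{rs}\le(1+o(1))\Big(\kappa+\frac{u\sigma}2\Big)\sum_rn_r\mu_r^2 .$$

By (2), $\kappa+u\sigma/2\le T-36\log T$. For large $n$, the right side is thus at most $(\Theta-1)\sum_rn_r\mu_r^2$.

Next, for $\epsilon\le\mu\le1$,

$$h(\mu)\le\mu\big[2(1-\mu)\log(e/\epsilon)+2\epsilon\big]\le u\mu\big[(\Theta-1)(1-\mu)+\tfrac12\big]. \tag{B1}$$

For $\mu\le1/2$, the first inequality follows from $h(\mu)\le\mu\log(e/\mu)$. For $\mu\ge1/2$, put $v=1-\mu$ and use $h(v)\le v\log(e/v)\le v\log(1/\epsilon)+\epsilon$. The second inequality holds because $2\log(e/\epsilon)\le18\log T=uT/2\le u(\Theta-1)$ and $2\epsilon\le u/2$.

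At most $\exp\sum_rn_rh(\mu_r)$ sets have a given admissible vector $(\mu_r)$. By Markov's inequality and (B1), the probability that one of them violates the bound is at most

$$\exp\sum_rn_r\big[h(\mu_r)+u(\Theta-1)\mu_r^2-u\Theta\mu_r\big]\le e^{-u|S|/2}.$$

A nonempty admissible set has $|S|\ge\epsilon\min_rn_r$, and there are at most $(n+1)^q$ vectors. This proves the claim.

**Step 2: three kinds of cells.** Fix typical $x,x'$. Call a cell *heavy* if $f(r,r')>M$. Call a row $r$ *thick* if its heavy cells contain at least $\epsilon n_r$ nodes in total. Write $f=f_0+f_1+f_2$, where

- $f_0$ is supported on the cells that are not heavy;
- $f_1$ is supported on the heavy cells of the rows that are not thick;
- $f_2$ is supported on the heavy cells of the thick rows.

The set $S$ of nodes counted by $f_2$ is admissible. Let $w$ be the fraction of nodes in heavy cells, so that $|S|\le nw$. Put $g=f_0-1$.

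On $\Omega_x$ we replace $L_x^S$ by $e^{\Theta|S|}$. The factor $L_{x'}^S$ then has mean 1 under $\mathbb Q$ and is independent of the remaining pairs. By (A4),

$$\mathbb E_{\mathbb Q}\big[L_xL_{x'}\mathbf 1_{\Omega_x}\big]\le C_0\,e^{n\Psi},$$

where

$$\Psi=\Theta w+\tfrac12\Phi(g,g)+\Phi(f_1+f_2,\,g)+\tfrac12\Phi(f_1+2f_2,\,f_1). \tag{B2}$$

**Step 3: the four terms.** On heavy cells, $\varphi(f)\ge f(\log M-1)$, and $\log M-1\ge\Theta+4$. Thus $w\le D/(\Theta+4)\le D$. Since $\Theta+4\le T$,

$$\Theta w\le(1-4/T)\,D. \tag{B3}$$

On cells that are not heavy, (1) gives $g^2\le2M\varphi(f)$. The same holds on heavy cells, where $g=-1$ and $\varphi(f)\ge1$. Hence $\|g\|^2\le2MD$, and

$$\tfrac12\Phi(g,g)\le\tau MD\le T^{-6}D. \tag{B4}$$

For the third term, let $k_r\in L^2(\pi)$ be row $r$ of $k$, so that $\|k_r\|^2\le\sigma$. Let $\hat g$ be the operator on $L^2(\pi)$ with kernel $g$. Then

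$$\Phi(f_1+f_2,g)=\sum_{r,r'}\pi_r\pi_{r'}\,(f_1+f_2)(r,r')\,\langle k_r,\hat gk_{r'}\rangle .$$

The weights in this sum have total mass $w$. For large $n$, their mass in column $r'$ is at most $2\pi_{r'}$. The Cauchy–Schwarz inequality gives

$$\Phi(f_1+f_2,g)\le\sqrt{\sigma w}\,\Big(2\sum_{r'}\pi_{r'}\|\hat gk_{r'}\|^2\Big)^{1/2}=\sqrt{2\sigma w}\;\|\hat gk\|_{\rm HS}.$$

Since $\|\hat gk\|_{\rm HS}\le\sqrt\tau\,\|g\|$ and $w\le D$,

$$\Phi(f_1+f_2,g)\le2\sqrt{\sigma\tau M}\,D\le2T^{-2}D. \tag{B5}$$

For the last term, the rows of $f_1$ have $\pi$-average at most $2\epsilon$, and its columns have $\pi$-average at most 2. By Schur's test, $\|\hat f_1\|_{\rm op}\le2\sqrt\epsilon$. So $|\langle k_r,\hat f_1k_{r'}\rangle|\le2\sigma\sqrt\epsilon$ for all $r,r'$. The function $f_1+2f_2$ has mass at most $2w$, and therefore

$$\tfrac12\Phi(f_1+2f_2,f_1)\le2\sigma\sqrt\epsilon\,w\le2T^{-2}D. \tag{B6}$$

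Adding (B3)–(B6) gives

$$\Psi\le\Big(1-\frac4T+\frac5{T^2}\Big)D\le\Big(1-\frac3T\Big)D .$$

Thus (A2) holds with $c=3/T$, and Lemma 7 completes the proof. $\square$

### 3. Proof of Proposition 4

Choose $\delta>0$ such that $\bar\kappa\ge H(\pi)+4\delta$ for large $n$. Let $\hat x$ maximize $L_y(G)$ over typical labelings $y$.

Condition on a typical $x$. The mean of $\log L_x$ is $n\bar\kappa+o(n)$. Its variance is $O(n)$, because $t\log^2t\le(t-1)^2$. With high probability, therefore, $L_x\ge e^{n(H(\pi)+3\delta)}$.

For another labeling $y$, form $f$ from the pair $(x,y)$ and put $f^\circ(r,s)=f(r,s)-N_{\cdot s}/(n\pi_s)$. Then $\Phi(f,f)=\Phi(f^\circ,f^\circ)$ and $\|f^\circ\|=\mathrm{ov}(x,y)$. Equation (A4) and $\tau\le\sigma$ give

$$\mathbb E_{\mathbb P}[L_y|x]=\mathbb E_{\mathbb Q}[L_xL_y]\le C_0\exp\big(n\sigma\,\mathrm{ov}(x,y)^2/2\big).$$

There are at most $e^{n(H(\pi)+\delta)}$ typical labelings. The sum of $L_y$ over those with $\sigma\,\mathrm{ov}(x,y)^2\le2\delta$ thus has mean at most $C_0e^{n(H(\pi)+2\delta)}$. By Markov's inequality, with high probability none of them reaches $L_x$. Hence $\mathrm{ov}(x,\hat x)^2>2\delta/\sigma$ with high probability. The argument is conditional on $x$, so it also covers fixed block sizes. $\square$
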